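# ONE-VS-THE-REST LOSS RECOVERS A MANY-CLASS ISOTROPIC TEACHER FROM ITS LEAST LIKELY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In complementary label learning, each instance comes with one class that it does not belong to. In the instance-dependent "Min$k$" protocol, this class is drawn from the $k$ wrong classes that a pre-trained teacher finds least likely. The ground truth is then one of $K-k$ classes that are never selected, so it cannot be identified instance by instance. We prove that the complementary one-vs-the-rest loss (COVR), with weight decay on the last layer, nevertheless recovers it in a many-class limit. The teacher has Gaussian class vectors in dimension $m$, with $m\ll K\le e^{o(\sqrt m)}$ and $k/K\to\alpha\in(0,1)$. Its features are asymptotically isotropic and not concentrated near any direction, and may otherwise depend on the class vectors arbitrarily. The student is any network with features in the unit ball, of unrestricted depth and width. Every asymptotic minimizer of the regularized COVR risk reproduces the teacher's features and class vectors up to rotation and scale. If its last layer is optimal and the teacher has a constant cosine margin, its accuracy tends to one. With balanced classes, unrestricted minimizers of SCL_NL and related softmax losses, under the same regularizer, have accuracy tending to zero. The recovery guarantee extends to empirical minimization over any family that contains the teacher, given enough samples relative to its covering number.

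## 1 INTRODUCTION

Complementary label learning (CLL) trains a classifier from statements of the form "this instance is not in class $\bar y$" (Ishida et al., 2017). Its classical guarantees rest on one fact: the distribution of $\bar y$ at an instance determines the best prediction there. Under uniform selection, for example, the ground truth is the only class that is never selected.

Anonymous (2024) argued that annotators prefer clearly irrelevant classes and introduced instance-dependent CLL (IDCLL). Their Min$k$ protocol draws $\bar y$ from the $k$ wrong classes with the lowest logits under a pre-trained model, which we call the teacher. This removes the fact above. Even unlimited annotations of one instance leave $K-k$ candidates tied.

Their experiments still show successful learning, and a strong dependence on the loss. On CIFAR-10 under Min3, COVR reaches 63% accuracy and SCL_NL reaches 38%. They attribute the difference to the sharing of complementary labels between instances. Their theorems concern a single logit vector and the complementary risk, so they leave the central question open:

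*Why should a flexible network, trained only on the least likely classes, predict the most likely one?*

We answer this for many classes. Each class vector of the student is shared by all instances, and weight decay limits its length. Under this budget, the only part of the labels worth fitting is the part that is linear in the teacher's logits. A one-vs-the-rest loss makes every class fit that part, and the student becomes a rotated copy of the teacher. The labels depend on logits of order $1$, but the copy also reproduces the ground-truth logit, which has order $\sqrt m$. A softmax loss can instead be made small by promoting a few classes.

Our results hold for Gaussian class vectors, $m\ll K\le e^{o(\sqrt m)}$, $k$ proportional to $K$, and normalized student features.

- **Representation level.** For isotropic, spread-out teacher features, all asymptotic minimizers of regularized COVR recover the teacher's features and class vectors (Theorem 2(ii)). The learner need not know $k$.
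- **Prediction level.** With an optimal last layer, the student's error is asymptotically at most the teacher's error at any fixed cosine margin (Theorem 2(iii)).
- **Loss level.** With balanced classes, unrestricted minimizers of four standard softmax losses have vanishing accuracy at every bounded positive weight decay (Theorem 1).
- **Sample level.** One complementary label per instance suffices for any family of networks containing the teacher, once the sample size exceeds a covering bound (Theorem 3).

## 2 RELATED WORK

**Complementary label learning.** Consistent methods are known for uniform selection (Ishida et al., 2017; 2019), for a known or estimated transition matrix (Yu et al., 2018), and for selection completely at random (Wang et al., 2024). Order-preserving losses predict the class least likely to be selected (Liu et al., 2023). None of these results resolves the $(K-k)$-fold tie created by Min$k$. Mai et al. (2026) show that sparse selection helps with many classes, using an instance-independent analysis and a few ordinary labels to estimate the transition matrix. The label-sharing hypothesis is due to Lin et al. (2023). We know of no earlier guarantee that a student of unrestricted capacity recovers the ground truth from Min$k$ labels.

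**Linear structure from nonlinear observations.** With Gaussian covariates, a misspecified link acts as a rescaling plus noise (Brillinger, 1982; Li & Duan, 1989; Plan & Vershynin, 2016). Our scalar problem (5) follows this idea. Related results linearize kernel matrices (El Karoui, 2010) and estimate low-rank matrices from one-bit or monotone observations (Davenport et al., 2014; Ganti et al., 2015). The matrix completion guarantees control an average over entries. Such a bound says nothing about the ground-truth entries, which form a $1/K$ fraction. In our problem the features may also depend on the Gaussian vectors, and the logits are unbounded.

We use the link between factor norms and the nuclear norm (Srebro et al., 2005b), and the counting of low-rank sign patterns (Warren, 1968; Srebro et al., 2005a). Treating features as unconstrained is common in the study of neural collapse (Mixon et al., 2020; Jiang et al., 2024).

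## 3 PRELIMINARIES

Let $(x,y,\bar y)$ be an instance, its ground truth and its complementary label. Put $\bar p_a(x)=\Pr(\bar y=a\mid x)$, and write $\operatorname{avg}_a$ for the average over the $K$ classes.

A *student* consists of a measurable backbone $\psi$ with values in the unit ball of some $\mathbb R^r$, and class vectors $v_1,\dots,v_K\in\mathbb R^r$. Its logits are $g_a(x)=v_a\cdot\psi(x)$, and it predicts a class with the largest logit. This covers any network whose last hidden layer is normalized.

With $\ell(t)=\log(1+e^{-t})$, the COVR loss of Anonymous (2024) is the logistic case of the one-versus-all form of Ishida et al. (2017):
$$\bar\ell_{\rm COVR}(\bar y,g)=\ell(-g_{\bar y})+\frac1{K-1}\sum_{a\ne\bar y}\ell(g_a).$$
Its risk and regularized risk are
$$R(g)=\mathbb E\operatorname{avg}_a\Big[K\bar p_a\,\ell(-g_a)+\frac{K(1-\bar p_a)}{K-1}\,\ell(g_a)\Big],\tag{1}$$
$$F(\psi,v)=R(g)+\frac{\lambda}{2m}\operatorname{avg}_a|v_a|^2 .\tag{2}$$

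We regard a function $h(x,a)$ as a matrix, with inner product $\langle h,h'\rangle=\mathbb E\operatorname{avg}_a hh'$ and norm $\|h\|_2$. Rank, singular values and the nuclear norm $\|h\|_*$ are those of the integral operator with kernel $h$. Convergence *in measure* refers to a random $x$ and an independent uniform class $a$. Finite data matrices carry the same normalized norms. The symbols $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ denote the usual unnormalized norms. We write $[h]_T$ for entrywise clipping to $[-T,T]$.

## 4 INSTANCE-DEPENDENT COMPLEMENTARY LABEL LEARNING

### 4.1 GENERATION PROCESS

We consider a sequence of problems indexed by $m\to\infty$. The teacher has a unit feature vector $u(x)\in\mathbb R^m$ and logits $s_a(x)=w_a\cdot u(x)$.

**Assumption 1 (Class vectors).** The $w_a$ are independent $N(0,I_m)$ vectors, $K/m\to\infty$, and $\log K=o(\sqrt m)$.

The data distribution is chosen *after* the class vectors are drawn. The teacher's backbone may therefore have been trained for them.

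**Assumption 2 (Features).**

1. For independent instances $x,x'$, we have $m\,\mathbb E(u(x)\cdot u(x'))^2\to1$.
2. For every $t>0$ there is a constant $L_t$ such that $\sup_{|e|=1}\Pr(|u(x)\cdot e|>t)\le L_t/K$ for all large $m$.

The first condition is approximate isotropy. The second says that only a bounded number of classes' worth of data correlates with any one direction.

**Assumption 3 (Annotator).** Let $Z\sim N(0,1)$. There are a constant $L$ and a fixed nonincreasing, nonconstant function $\pi:\mathbb R\to[0,L]$ with $\mathbb E\pi(Z)=1$, such that $K\bar p_a(x)\le L$ and $\|K\bar p-\pi(s)\|_2\to0$.

**Definition 1 (Min$k$; Anonymous, 2024).** The label $\bar y$ is uniform on the $k$ classes $a\ne y$ with the smallest $s_a(x)$.

**Remark 1.** Min$k$ satisfies Assumption 3 when $k/K\to\alpha\in(0,1)$. Assumption 2 holds, for example, for the mixture
$$u\propto\gamma w_y+\sqrt{1-\gamma^2}\,z,\qquad y\text{ uniform},\quad z\sim N(0,I_m),\tag{3}$$
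with fixed $\gamma\in(0,1]$. There the teacher's margin is $(\gamma+o(1))\sqrt m$ with probability tending to one. Appendix D verifies these claims.

### 4.2 ANALYSIS OF EXISTING CLL METHODS

Some regularization is necessary. Under Min$k$, raising the logit of a wrong class that is never selected at $x$ only lowers the COVR risk. The same holds for SCL_NL.

For softmax losses, weight decay does not repair this. Let $f=\operatorname{softmax}(g)$. Up to additive constants, SCL_NL, SCL_EXP, W_Loss and Forward with the uniform transition matrix all have the form $\chi(f_{\bar y})$, where
$$\chi(t)\ge t\ \text{ on }[0,1],\qquad \chi(t)\le Ct\ \text{ on }[0,1/2].\tag{4}$$
The formulas are in Appendix A.

**Theorem 1.** *Under Assumption 1, the following holds almost surely. Let the labels follow Min$k$ with $k/K\to\alpha\in(0,1)$, and let $\max_a\Pr(y=a)=O(1/K)$. Let $\chi$ satisfy (4), and let $\lambda_m>0$ be bounded. Suppose that a sequence of students has objective*
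$$\mathbb E\chi(f_{\bar y})+\frac{\lambda_m}{2m}\operatorname{avg}_a|v_a|^2$$
*within a constant factor of the infimum over all students. Then their accuracy tends to zero.*

## 5 METHODOLOGY

### 5.1 THE RESCALED TEACHER

Fix $\lambda>0$. Restricting (2) to logits of the form $A's+B'$ suggests the scalar problem
$$\Phi(A',B')=\mathbb E\big[\pi(Z)\ell(-A'Z-B')+\ell(A'Z+B')\big]+\tfrac\lambda2A'^2 .\tag{5}$$
This function is strictly convex and coercive. Let $(A,B)$ be its minimizer and $\Phi^*$ its minimum. The gradient at the origin is $(\frac12\mathbb E[Z\pi(Z)],0)$, whose first entry is negative. Hence $A>0$.

The logits $As+B$ are realized by the *rescaled teacher*
$$\psi^*=\big(\sqrt{1-\delta}\,u,\ \sqrt\delta\big),\qquad v_a^*=\Big(\frac{Aw_a}{\sqrt{1-\delta}},\ \frac B{\sqrt\delta}\Big),\qquad\delta=m^{-1/2}.$$

### 5.2 COVR RECOVERS THE TEACHER

**Theorem 2.** *Fix $\lambda>0$ and $\pi$. Under Assumption 1, almost surely, the following hold for every sequence of data distributions satisfying Assumptions 2 and 3.*

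*(i) Both $F(\psi^*,v^*)$ and the infimum of $F$ over all students tend to $\Phi^*$.*

*(ii) Let a sequence of students satisfy $F(\psi,v)\le\Phi^*+o(1)$. Pad them with zeros so that $r\ge m$. Then there are linear isometries $\mathcal O:\mathbb R^m\to\mathbb R^r$ with*
$$\mathbb E|\psi-\mathcal Ou|^2\to0,\qquad \frac1m\operatorname{avg}_a|v_a-A\,\mathcal Ow_a|^2\to0 .$$

*(iii) Suppose also that $\max_a|v_a|=O(\sqrt m)$, which holds whenever $v$ minimizes $F(\psi,\cdot)$. Then*
$$\frac1{\sqrt m}\max_a|g_a(x)-As_a(x)|\to0\quad\text{in probability}.$$
*In particular, for every fixed $\gamma>0$,*
$$\Pr(\text{the student errs})\le\Pr\Big(s_y-\max_{a\ne y}s_a\le\gamma\sqrt m\Big)+o(1).$$

On the mixture (3) with Min$k$ labels, Theorems 1 and 2 apply together. The data, the available networks and the regularizer are the same. The accuracy tends to one under COVR and to zero under SCL_NL.

**Remark 2.** Part (ii) needs many classes. For the mixture (3) with $\gamma<1$, it fails for some exact minimizer whenever $\log\binom Kk=O(m)$ (Appendix D). This includes $K=O(m)$, and it includes constant $k$.

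### 5.3 THEORETICAL ANALYSIS FOR COVR

We first make the isotropy exact on one side. Let $\Sigma=\mathbb Euu^\top$ have eigenvalues $\sigma_i$. Define $\tilde u$ by multiplying the $i$-th eigencomponent of $u$ by $\min\{1,(m\sigma_i)^{-1/2}\}$. Then
$$\mathbb E\tilde u\tilde u^\top\preceq I/m,\qquad \mathbb E|u-\tilde u|^2\le m\sum_i(\sigma_i-1/m)^2=m\operatorname{tr}\Sigma^2-1\to0 .\tag{6}$$

The first lemma limits what a student can fit. The matrices $h$ and $\Theta$ in it may depend on the class vectors.

**Lemma 1.** *Under Assumption 1, for fixed functions $\rho$ and $d$ as below, the following hold almost surely for all features satisfying Assumption 2.*

*(a) Let $\rho$ be Lipschitz with $\mathbb E\rho(Z)=\mathbb EZ\rho(Z)=0$. Let $h$ be the logits of a student with $\operatorname{avg}_a|v_a|^2=O(m)$ and $\|h\|_2=O(1)$. Then $\langle\rho(s),h\rangle\to0$.*

*(b) Let $d$ be bounded and Lipschitz with $\mathbb Ed(Z)=0$. Fix $\eta\in\{1/2,1/4,\dots\}$, and let $\varphi(t)$ be $t$ or $t^2$. If $\operatorname{rank}h\le\eta m$, then*
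$$|\langle d(s),\varphi([h]_1)\rangle|\le C_d\big(\|\varphi([h]_1)\|_2+\eta^2\big)\sqrt{\eta\log(1/\eta)}+o(1).$$

*(c) Let $\Theta$ be a symmetric $m\times m$ matrix whose absolute eigenvalues sum to $O(m)$. Suppose $w_a\cdot\Theta\tilde u(x)-h(x,a)\to0$ in measure, where $\operatorname{rank}h=o(m)$. Then for each $\varepsilon>0$, only $o(m)$ eigenvalues of $\Theta$ lie in $[-1,-\varepsilon]$.*

Part (a) makes the nonlinear part of the labels useless to a student with moderate logits. However, a student's logits can have order $\sqrt m$, and the logistic loss is not strongly convex. We therefore split off a low-rank part of the logit matrix, clip it, and control it by part (b). This gives the second lemma.

**Lemma 2.** *In the setting of Theorem 2, every sequence of students has $\liminf F\ge\Phi^*$. If $F\to\Phi^*$, then $g-As-B\to0$ in measure, and there are $r\times m$ matrices $M$ with*
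$$\operatorname{avg}_a|v_a-AMw_a|^2=o(m),\qquad\mathbb E|\psi-M\tilde u|^2\to0,\qquad\|M\|_F^2/m\to1 .$$

Part (c) then forces $M$ to be nearly an isometry. The full proofs are in Appendix B, and the estimation error bound is in Appendix C.

## 6 CONCLUSION

Min$k$ labels do not identify the ground truth at any single instance. In the many-class setting studied here, COVR with weight decay recovers it through the class vectors that all instances share. Softmax losses under the same regularizer do not.

The result has three limitations. It is asymptotic, gives no rate, and does not cover ten-class benchmarks or constant $k$. It assumes Gaussian class vectors and isotropic features. It describes approximate global minimizers, and does not show that gradient descent finds them.

## APPENDIX

Appendix A lists the softmax losses. Appendix B proves the two lemmas and Theorems 1 and 2. Appendix C treats finite samples, and Appendix D proves the remarks. Constants $C$ and $c$ never depend on $m$. The symbol $o(1)$ refers to $m\to\infty$ with all auxiliary parameters fixed.

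## A THE COMPLEMENTARY LOSS FUNCTIONS

Put $t=f_{\bar y}$ and subtract each loss's value at $t=0$.

- SCL_NL (Chou et al., 2020) and Forward with the uniform transition matrix (Yu et al., 2018) give $\chi(t)=-\log(1-t)$.
- SCL_EXP (Chou et al., 2020) gives $\chi(t)=e^t-1$.
- W_Loss (Gao & Zhang, 2021), with fixed weight $b\ge0$, gives $\chi(t)=-\big(1+b\frac{1-t}{K-1}\big)\log(1-t)$.

Each satisfies (4).

## B PROOFS

### B.1 STANDARD FACTS

Let $W$ be the $m\times K$ matrix with columns $w_a$. Gaussian concentration, the VC inequality for halfspaces (see Vershynin, 2018) and the Borel–Cantelli lemma give, almost surely,
$$\|WW^\top/K-I\|_{\rm op}\to0,\tag{7}$$
$$\sup_{|e|=1,\ t}\big|\operatorname{avg}_a\mathbf 1\{w_a\cdot e\le t\}-\Pr(Z\le t)\big|\to0,\tag{8}$$
$$\max_{a,b}\big|w_a\cdot w_b/m-\mathbf 1\{a=b\}\big|\to0.\tag{9}$$
Statement (8) also holds for the first $\lceil\sqrt{mK}\rceil$ classes. By (7) and (8), $\operatorname{avg}_a\varphi(s_a(x))\to\mathbb E\varphi(Z)$ uniformly in $x$, whenever $\varphi$ is almost everywhere continuous with at most linear growth.

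If $h(x,a)=v_a\cdot\psi(x)$ for any vector-valued $v$ and $\psi$, then
$$\|h\|_*\le(\operatorname{avg}_a|v_a|^2)^{1/2}(\mathbb E|\psi|^2)^{1/2}.\tag{10}$$
Removing the $q$ largest singular components of any $h$ leaves a matrix of norm at most $\|h\|_*/\sqrt q$ in $\|\cdot\|_2$.

We use Warren's bound in the form given by Goldberg & Jerrum (1995). A list of $p$ polynomials of degree at most $D$ in $n\le p$ real variables has at most $(8eDp/n)^n$ sign patterns in $\{-,0,+\}^p$.

### B.2 PROOF OF THEOREM 1

*Proof.* Multiply the objective by $K$, and put $\Lambda=K\lambda_m/(2m)$. It becomes
$$\mathcal E=K\,\mathbb E\chi(f_{\bar y})+\Lambda\operatorname{avg}_a|v_a|^2.$$
Let $H(\Lambda)=\min_{\zeta\ge0}(e^{-\zeta}+\Lambda\zeta^2)$.

For any student, put $\zeta=|v_y|+|v_{\bar y}|$. Both $y$ and $\bar y$ take each value with probability $O(1/K)$, so $\mathbb E\zeta^2\le C\operatorname{avg}_a|v_a|^2$. When the prediction is correct, $g_y$ is a largest logit and $Kf_{\bar y}\ge e^{g_{\bar y}-g_y}\ge e^{-\zeta}$. Therefore
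$$\mathcal E\ge c\,H(\Lambda)\Pr(\text{correct}).$$
It remains to construct students with $\mathcal E=o(H(\Lambda))$.

Let $\mathcal B(x)$ be the $k+1$ lowest classes at $x$, so that $\bar y\in\mathcal B(x)$. Given a set $\mathcal I$ of classes and $t>0$, let $v_a=te_a$ for $a\in\mathcal I$ and $v_a=0$ otherwise. Let $\psi(x)=e_a$ for the first $a\in\mathcal I\setminus\mathcal B(x)$, and $\psi(x)=0$ if there is none. By passing to subsequences, we may treat two cases separately.

*Case $\Lambda\ge1$.* Fix $j$. Averaging over all $j$-element sets gives one with $\Pr(\mathcal I\subset\mathcal B(x))\le\alpha^j+o(1)$. On this event $f_{\bar y}=1/K$, and otherwise $f_{\bar y}\le e^{-t}$. With $t=2\log K$,
$$\mathcal E\le C\alpha^j+o(1)+Cj(\log K)^2/m=C\alpha^j+o(1).$$
Since $j$ is arbitrary and $H(\Lambda)\ge H(1)>0$, this suffices.

*Case $\Lambda<1$.* Let $\mathcal I$ be the first $\lceil\sqrt{mK}\rceil$ classes, and put $\eta=|\mathcal I|/K\to0$. By (8), for large $m$ and every $x$, all logits in $\mathcal B(x)$ lie below the $(1+\alpha)/2$ quantile of $Z$. Some logit in $\mathcal I$ lies above it, so $\mathcal I\not\subset\mathcal B(x)$.

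The minimizer $\zeta_0$ in $H(\Lambda)$ satisfies $e^{-\zeta_0}=2\Lambda\zeta_0$, so $\zeta_0>1/3$. Take $t=\zeta_0+2\log(1/\eta)$. Then $Kf_{\bar y}\le e^{-t}/\eta=\eta e^{-\zeta_0}$, and
$$\mathcal E\le C\eta e^{-\zeta_0}+\Lambda\eta t^2\le C\eta\log^2(1/\eta)\,H(\Lambda)=o(H(\Lambda)).\qquad\square$$

### B.3 PROOF OF LEMMA 1

*Proof.* The three parts share three steps.

**Step 1: sampling.** Assumption 2 gives $m\mathbb E(u(x)\cdot u(x'))^4\le t^2(1+o(1))+mL_t/K$ for every $t>0$. This quantity therefore tends to zero.

Fix an integer $\nu\ge1$ and put $N=\nu m$, so that $N\le K$ for large $m$. Draw $N$ instances, and let $U$ be the $N\times m$ matrix whose rows $u_i$ are their features. The quantities
$$\kappa_2=m\operatorname{avg}_{i,j}(u_i\cdot u_j)^2-1,\qquad\kappa_4=m\operatorname{avg}_{i,j}(u_i\cdot u_j)^4$$
are nonnegative, with expectations at most $1/\nu+o(1)$. By the Markov and Chebyshev inequalities, for large $m$ we can fix a sample such that:

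- $\kappa_2,\kappa_4\le6/\nu$;
- one prescribed nonnegative function has sample mean at most five times its expectation;
- finitely many prescribed functions with bounded second moments have sample means within $o(1)$ of their expectations.

Applying the construction in (6) to the sample gives a matrix $\tilde U$ with $\|\tilde U\|_{\rm op}\le\sqrt\nu$ and $\|U-\tilde U\|_F^2\le6N/\nu$.

**Step 2: removing the dependence on $W$.** Let $W^\circ$ be an independent copy of $W$. For each $m$, let $\mathcal F$ be a deterministic function of an $N\times K$ matrix that is 1-Lipschitz for $\|\cdot\|_2$. We claim that for fixed $b\ge1$, almost surely,
$$\sup_{\|Y\|_{\rm op}\le b}|\mathcal F(YW)-\mathbb E\mathcal F(YW^\circ)|\to0,\tag{11}$$
where $Y$ ranges over $N\times m$ matrices.

For one $Y$, Gaussian concentration bounds the probability of a deviation above $t\in(0,1)$ by $2\exp(-t^2NK/2b^2)$. The ball of matrices $Y$ has a $t$-net in operator norm of size at most $(3b/t)^{Nm}$. By (7), moving to the net changes each term of (11) by at most $2t$. Since $K/m\to\infty$, a union bound and Borel–Cantelli prove (11). We will use only countably many sequences $\mathcal F$.

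Now let $\|\Theta\|_{\rm op}\le\Gamma$. Replacing $U$ by $\tilde U$ changes $U\Theta W$ by at most $C\Gamma/\sqrt\nu$ in $\|\cdot\|_2$. The same bound holds in expectation for $W^\circ$. Applying (11) to $Y=\tilde U\Theta$ gives, uniformly in $U$ and $\Theta$,
$$|\mathcal F(U\Theta W)-\mathbb E\mathcal F(U\Theta W^\circ)|\le C\Gamma/\sqrt\nu+o(1).\tag{12}$$
The expectation here is over $W^\circ$ only.

Next, let $P$ be an orthogonal projection with $\|\Theta P\|_{\rm op}\le1$. Let $\mathbb E_P$ denote expectation conditional on $(I-P)W^\circ$. For 1-Lipschitz functions $f_1,\dots,f_n$,
$$\mathbb E\max_l|f_l(U\Theta W^\circ)-\mathbb E_Pf_l(U\Theta W^\circ)|\le\sqrt{\frac{2\log(2n)}{mK}}+\frac{C\Gamma}{\sqrt\nu}.\tag{13}$$
To see this, replace $U$ by $\tilde U$ again. Each function is then $(mK)^{-1/2}$-Lipschitz in $PW^\circ$, and the sub-Gaussian maximal inequality applies conditionally.

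**Step 3: covering.** Let $1\le q\le m$ and $0<\delta\le T$. The set of $N\times K$ matrices $[h]_T$ with $\operatorname{rank}h\le q$ has an entrywise $\delta$-net $\mathcal H$ with
$$\log|\mathcal H|\le2qK\log\frac{CTN}{\delta q}.\tag{14}$$
Indeed, the entries of $h$ are quadratic polynomials in $2qK$ variables. Compare each entry with the points of a grid of spacing at most $\delta$ on $[-T,T]$. Keep one matrix for each sign pattern and apply Warren's bound.

**Part (a).** Choose the sample so that $\langle\rho(s),h\rangle$ changes by $o(1)$ and $\|h\|_2$ stays bounded. This is possible because $x\mapsto\operatorname{avg}_a\rho(s_a)h(x,a)$ has bounded second moment by (7). By (10), the sampled inner product is at most $\mathcal F(UW)$ in absolute value, where
$$\mathcal F(S)=\sup\{\langle\rho(S),H\rangle:\ \|H\|_*\le C\sqrt m,\ \|H\|_2\le C\}$$
for some integer $C$. This function has a bounded Lipschitz constant.

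Hölder's inequality for singular values gives $\langle X,H\rangle\le\|X\|_{S_4}\|H\|_*^{1/2}\|H\|_2^{1/2}$, where
$$\|X\|_{S_4}^4=\operatorname{avg}_{i,j}(\operatorname{avg}_aX_{ia}X_{ja})^2.$$
The Hermite expansion of $\rho$ starts in degree two. For a standard Gaussian $w$, it follows that
$$|\mathbb E\rho(w\cdot u_i)\rho(w\cdot u_j)|\le(u_i\cdot u_j)^2\,\mathbb E\rho(Z)^2 .$$
The columns of $W^\circ$ are independent, so $m\,\mathbb E\|\rho(UW^\circ)\|_{S_4}^4\le C(\kappa_4+m/K)$. By (12), $\limsup|\langle\rho(s),h\rangle|\le C\nu^{-1/4}$. Let $\nu\to\infty$.

**Part (b).** Take $\nu=\eta^{-6}$. Choose the sample to preserve the inner product and $\|\varphi([h]_1)\|_2$ up to $o(1)$. Use (14) with $T=1$, $\delta=\eta^3$ and $q=\lfloor\eta m\rfloor$. This gives $\log|\mathcal H|\le CmK\eta\log(1/\eta)$.

Let $\beta$ be $\|\varphi([h]_1)\|_2+3\eta^2$, rounded up to a multiple of $\eta^2$. It has finitely many possible values. Define
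$$\mathcal F(S)=\max\{|\langle d(S),\varphi(H)\rangle|:\ H\in\mathcal H,\ \|\varphi(H)\|_2\le\beta\}.$$
The quantity to be bounded is at most $\mathcal F(UW)+C_d\eta^3+o(1)$. Each inner product in the maximum is $C_d\beta$-Lipschitz. It has mean zero at $S=UW^\circ$, because the rows of $U$ are unit vectors. Equations (12) and (13), with $\Theta=P=I$, give
$$\mathcal F(UW)\le C_d\beta\big(\sqrt{\eta\log(1/\eta)}+\eta^3\big)+o(1).$$
This proves (b).

**Part (c).** Suppose the claim fails. After decreasing $\varepsilon$ and passing to a subsequence, the spectral projection $P$ of $\Theta$ for $[-1,-\varepsilon]$ has rank at least $\varepsilon m$. Since $|P\Theta u|\le1$ and $\|\Sigma-I/m\|_F=o(m^{-1/2})$,
$$\mathbb E|P\Theta u|\ge\mathbb E|P\Theta u|^2\ge\varepsilon^2\operatorname{tr}(P\Sigma)\ge\varepsilon^3-o(1).\tag{15}$$

Fix a large integer $\Gamma$. At most $Cm/\Gamma$ eigenvalues of $\Theta$ exceed $\Gamma$ in absolute value. Set them to zero and move their contribution into $h$. Now $\|\Theta\|_{\rm op}\le\Gamma$, the rank of $h$ is at most $q=\lfloor C'm/\Gamma\rfloor$, and $P\Theta$ is unchanged. By (6) and (7), we may also replace $\tilde u$ by $u$ in the hypothesis.

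The entries with $|w_a\cdot\Theta u|>\Gamma^2$ have measure at most $\Gamma^{-2}+o(1)$. Hence
$$\mathbb E\operatorname{avg}_a\min\{1,\ |w_a\cdot\Theta u-[h]_{\Gamma^2}|\}\le\Gamma^{-2}+o(1).\tag{16}$$

Sample with $\nu=\Gamma^4$, preserving the left sides of (15) and (16). Use (14) with $T=\Gamma^2$ and $\delta=1/\Gamma$, so that $\log|\mathcal H|\le CmK(\log\Gamma)/\Gamma$. Define
$$f_H(S)=\operatorname{avg}_{i,a}\min\{1,|S_{ia}-H_{ia}|\},\qquad\mathcal F=\min_{H\in\mathcal H}f_H.$$
By (16), $\mathcal F(U\Theta W)\le2/\Gamma+o(1)$.

Given $(I-P)W^\circ$, entry $(i,a)$ of $U\Theta W^\circ$ is Gaussian with standard deviation $|P\Theta u_i|\le1$. It lies at least one standard deviation away from $H_{ia}$ with probability at least $1/4$. Thus $\mathbb E_Pf_H\ge\varepsilon^3/4-o(1)$ for every $H$. Equations (12) and (13) now give
$$\varepsilon^3/4\le C/\Gamma+C\sqrt{(\log\Gamma)/\Gamma},$$
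which is false for large $\Gamma$. $\square$

### B.4 PROOF OF LEMMA 2

*Proof.* We may assume that $F$ is bounded. Then $R(g)$ and $V^2=\operatorname{avg}_a|v_a|^2/m$ are bounded, and $\|g\|_*\le V\sqrt m$ by (10).

**Step 1: smoothing from below.** Fix a small rational $\xi>0$, and let $\pi_\xi(z)=\xi^{-1}\int_z^{z+\xi}\pi$. This function is Lipschitz, and $\pi_\xi\le\pi$. Let $(A_\xi,B_\xi)$ and $\Phi_\xi^*$ be the minimizer and minimum of (5) with $\pi_\xi$ in place of $\pi$. As $\xi\to0$, these convex objectives converge locally uniformly to $\Phi$. Hence $(A_\xi,B_\xi,\Phi^*_\xi)\to(A,B,\Phi^*)$.

Define the bounded Lipschitz function
$$d(z)=-\pi_\xi(z)\,\ell'(-A_\xi z-B_\xi)+\ell'(A_\xi z+B_\xi).$$
Optimality of $(A_\xi,B_\xi)$ means that $\mathbb Ed(Z)=0$ and $\mathbb EZd(Z)=-\lambda A_\xi$. So $\rho(z)=d(z)+\lambda A_\xi z$ satisfies the hypothesis of Lemma 1(a). Constants below may depend on $\xi$, but not on the large integer $J$ that we now fix.

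**Step 2: choosing a rank.** Let $\tau_j$ be the norm $\|\cdot\|_2$ of $g$ after removing its $\lfloor m2^{-j}\rfloor$ largest singular components. We use the Stechkin-type inequality
$$\sum_{j\ge1}\sqrt{m2^{-j}}\,\tau_j\le4\|g\|_*.\tag{17}$$
To prove it, write the decreasing singular values as a nonnegative combination of sequences $(1,\dots,1,0,\dots)$. The right side is additive over this combination, and the left side is subadditive. For a sequence with $n$ ones, the left side is at most $\sum_{j:\,m2^{-j}<n}\sqrt{nm2^{-j}}\le4n$.

By (17), some $j\in(J,2J]$ satisfies $2^{-j/2}\tau_j\le4V/J$. Write $g=g^{(1)}+g^{(2)}$, where $g^{(1)}$ consists of the removed components. Put
$$\eta=2^{-j},\qquad\tau=\|g^{(2)}\|_2,\qquad\omega=\sqrt{\eta\log(1/\eta)},\qquad T=\sqrt J\,(1+\tau^2).$$
For fixed $J$, the numbers $\tau$ and $T$ are bounded in $m$, and $\eta$ has finitely many values. Moreover,
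$$T\omega^2\le\sqrt J\cdot2J\,(2^{-J}+16V^2/J^2)\le C/\sqrt J.\tag{18}$$

**Step 3: clipping.** Let $G=[g^{(1)}]_T$ and $\tilde g=G+g^{(2)}$. At an entry with $g^{(1)}>T$, clipping decreases $\ell(-g)$, and $\ell(\tilde g)\le\ell(T-|g^{(2)}|)$. The case $g^{(1)}<-T$ is symmetric.

For $t\ge0$ and $T\ge1$, we have $\ell(T-t)\le e^{-T/2}+6t^2/T$, as one sees by separating $t\le T/2$ from $t>T/2$. The weights in (1) are bounded, so
$$R(\tilde g)\le R(g)+C(e^{-T/2}+\tau^2/T)\le R(g)+C/\sqrt J.\tag{19}$$

**Step 4: the clipped part gains little.** Since $|t|\le\ell(t)+\ell(-t)$ and $K\bar p\le L$, we have $\langle K\bar p,|g|\rangle\le CR(g)\le C$. Also $|G|\le|[g]_T|+|g^{(2)}|$. Assumption 3 gives
$$\langle\pi_\xi(s),G^2\rangle\le\langle K\bar p,G^2\rangle+o(1)\le2T\langle K\bar p,|g|\rangle+2L\tau^2+o(1)\le CT.$$

Apply Lemma 1(b) to the function $\pi_\xi-\mathbb E\pi_\xi(Z)$, the matrix $g^{(1)}/T$, and $\varphi(t)=t^2$. Using $\|G^2\|_2\le T\|G\|_2$, we obtain
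$$\mathbb E\pi_\xi(Z)\,\|G\|_2^2\le CT+C\big(T\|G\|_2+T^2\eta^2\big)\omega+o(1).$$
By (18), $T\omega\le C\sqrt T$ and $T\eta\le C$. Hence $\|G\|_2^2\le CT+C\sqrt T\|G\|_2$, and so $\|G\|_2\le C\sqrt T$.

A second application of Lemma 1(b), with $d$ and $\varphi(t)=t$, gives
$$|\langle d(s),G\rangle|\le C(\|G\|_2+T\eta^2)\,\omega+o(1)\le CJ^{-1/4}+o(1).\tag{20}$$

**Step 5: convexity.** The norm $\|\tilde g\|_2$ is bounded in $m$. By Assumption 3 and $\pi\ge\pi_\xi$,
$$R(\tilde g)\ge\mathbb E\operatorname{avg}_a\big[\pi_\xi(s)\ell(-\tilde g)+\ell(\tilde g)\big]-o(1).$$
Put $g^\xi=A_\xi s+B_\xi$, and let
$$\mathcal D=\mathbb E\operatorname{avg}_a\big[\ell(\tilde g)-\ell(g^\xi)-\ell'(g^\xi)(\tilde g-g^\xi)\big]\ge0 .$$
Expanding the convex integrand at $g^\xi$ gives
$$R(\tilde g)\ge\Phi^*_\xi-\tfrac\lambda2A_\xi^2+\langle d(s),\tilde g-g^\xi\rangle+\mathcal D-o(1).$$

By Section B.1, $\langle d(s),g^\xi\rangle\to-\lambda A_\xi^2$. By Lemma 1(a), $\langle d(s),g^{(2)}\rangle=-\lambda A_\xi\langle s,g^{(2)}\rangle+o(1)$. That lemma applies because $g^{(2)}_a=v'_a\cdot\psi$, where the array $v'$ is an orthogonal projection of the array $v$ in the class index. Together with (19) and (20), this yields
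$$F\ge\Phi_\xi^*+\tfrac\lambda2\big(V^2-2A_\xi\langle s,g^{(2)}\rangle+A_\xi^2\big)+\mathcal D-CJ^{-1/4}-o(1).\tag{21}$$

**Step 6: completing the square.** Let $M_0=\operatorname{avg}_av'_aw_a^\top$. By (6) and (7),
$$\langle s,g^{(2)}\rangle=\mathbb E\,\psi\cdot M_0\tilde u+o(1).$$
By orthogonality and (7),
$$mV^2=\operatorname{avg}_a|v_a-v_a'|^2+\operatorname{avg}_a|v'_a-M_0w_a|^2+\|M_0\|_F^2+o(m).$$
Up to $o(1)$, the bracket in (21) therefore equals
$$\begin{aligned}&\frac{\operatorname{avg}_a|v_a-v'_a|^2}m+\frac{\operatorname{avg}_a|v'_a-M_0w_a|^2}m+\mathbb E|A_\xi\psi-M_0\tilde u|^2\\&\quad+A_\xi^2\big(1-\mathbb E|\psi|^2\big)+\Big(\frac{\|M_0\|_F^2}m-\mathbb E|M_0\tilde u|^2\Big).\end{aligned}\tag{22}$$
All five terms are nonnegative, the last by (6). Letting $m\to\infty$, then $J\to\infty$, then $\xi\to0$ proves $\liminf F\ge\Phi^*$.

Now suppose $F\to\Phi^*$. By a diagonal choice of $\xi_m\to0$ and $J_m\to\infty$, the quantity $\mathcal D$ and all five terms of (22) tend to zero. The matrix $M=M_0/A$ then has the three stated properties.

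Finally, $g^\xi$ is bounded in $\|\cdot\|_2$ and $\ell$ is strictly convex. So $\mathcal D\to0$ implies $\tilde g-As-B\to0$ in measure. At an entry where $g\ne\tilde g$, we have $|G|=T$, so $|g^{(2)}|\ge T/2$ or $|\tilde g|\ge T/2$. Both sets have vanishing measure, because $\tau/T\to0$ and $T\to\infty$. Hence $g-As-B\to0$ in measure. $\square$

### B.5 PROOF OF THEOREM 2

*Proof.* (i) Section B.1 and Assumption 3 give $R(As+B)\to\Phi^*-\lambda A^2/2$. Also $\operatorname{avg}_a|v_a^*|^2/m\to A^2$. Thus $F(\psi^*,v^*)\to\Phi^*$, and Lemma 2 gives the matching lower bound.

(ii) Take $M$ from Lemma 2 and put $Q=M^\top M$. Then
$$g_a-A\,w_a\cdot Q\tilde u=(v_a-AMw_a)\cdot\psi+A\,Mw_a\cdot(\psi-M\tilde u).$$
By (7) and (10), this matrix has nuclear norm $o(\sqrt m)$. It is therefore the sum of a matrix of rank $o(m)$ and a matrix that vanishes in $\|\cdot\|_2$. We also know that $g_a-A\,w_a\cdot\tilde u-B\to0$ in measure. Hence $\Theta=Q-I$ satisfies the hypotheses of Lemma 1(c).

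All eigenvalues of $\Theta$ are at least $-1$. By Lemma 1(c), its negative eigenvalues sum to $o(m)$. Its trace is $\|M\|_F^2-m=o(m)$, so its absolute eigenvalues also sum to $o(m)$.

Write $M=\mathcal OQ^{1/2}$ with $\mathcal O$ an isometry. If $\mu_i$ are the eigenvalues of $Q$, then
$$\|M-\mathcal O\|_F^2=\sum_i(\sqrt{\mu_i}-1)^2\le\sum_i|\mu_i-1|=o(m).$$
By (6) and (7), we may replace $M$ by $\mathcal O$, and then $\tilde u$ by $u$, in Lemma 2. This proves (ii).

(iii) For fixed $\psi$, the objective separates over classes. Comparing an optimal $v_a$ with zero gives $\lambda|v_a|^2/(2m)\le(L+2)\log2$. So an optimal last layer has $\max_a|v_a|=O(\sqrt m)$.

Put $\Delta_a=\mathcal O^\top v_a-Aw_a$. Then
$$g_a-As_a=v_a\cdot(\psi-\mathcal Ou)+\Delta_a\cdot u.$$
The first term is at most $C\sqrt m\,|\psi-\mathcal Ou|$ in absolute value for all $a$. By (ii), this is $o(\sqrt m)$ in probability.

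For the second term, fix $\varepsilon>0$. By (ii), only $o(K)$ classes have $|\Delta_a|>\varepsilon\sqrt m$. By (9), every class has $|\Delta_a|\le C\sqrt m$. Assumption 2 gives
$$\Pr\big(\max_a|\Delta_a\cdot u|>\varepsilon\sqrt m\big)\le o(K)\cdot L_{\varepsilon/C}/K\to0.$$
This proves the uniform bound on the logits. Since $A>0$, the error bound follows. $\square$

## C ESTIMATION ERROR BOUND

Let $\Psi$ be a family of backbones into the unit ball of $\mathbb R^r$ that contains $\psi^*$, padded with zeros. Let $\mathcal N$ be its covering number at scale $1/m$ in the uniform norm. Let $F_n$ be the empirical version of (2) on $n$ independent pairs $(x_i,\bar y_i)$.

**Theorem 3.** *In the setting of Theorem 2, let $(\hat\psi,\hat v)$ minimize $F_n$ over $\Psi$ and all last layers. Suppose*
$$\epsilon_m:=\sqrt{\frac{m(\log\mathcal N+Kr\log m)}n}\to0 .$$
*With probability tending to one, $\max_a|\hat v_a|\le C\sqrt m$ and*
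$$F(\hat\psi,\hat v)\le F(\psi^*,v^*)+C(\epsilon_m+m^{-1/2}).$$
*Consequently, parts (ii) and (iii) of Theorem 2 hold for $(\hat\psi,\hat v)$ in probability over the sample.*

*Proof.* We have $n\gg K\log K$. By Chernoff's bound, with probability tending to one, every class occurs as a complementary label at most $2Ln/K$ times. Comparing each $\hat v_a$ with zero then gives $\max_a|\hat v_a|\le C\sqrt m$. Enlarge $C$ so that $v^*$ also satisfies this bound.

For such last layers, the loss is $O(\sqrt m)$, and it is 2-Lipschitz in the uniform norm of the logits. Cover the backbones at scale $1/m$ and each class vector at scale $m^{-1/2}$. This gives at most $\mathcal N(Cm)^{Kr}$ students, whose losses approximate all others within $O(m^{-1/2})$.

Hoeffding's inequality and a union bound give $\sup|F_n-F|\le C(\epsilon_m+m^{-1/2})$ over these last layers and all of $\Psi$, with probability tending to one. The inequality $F_n(\hat\psi,\hat v)\le F_n(\psi^*,v^*)$ proves the risk bound. Theorem 2 applies to every sequence of students satisfying these bounds, which gives the last assertion. $\square$

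## D PROOFS OF THE REMARKS

**Min$k$.** Let $z_\alpha$ be the $\alpha$-quantile of $Z$. By (8), the Min$k$ set differs from $\{a:s_a\le z_\alpha\}$ in $o(K)$ classes, uniformly in $x$ and $y$. Assumption 3 therefore holds with $\pi=\mathbf 1\{z\le z_\alpha\}/\alpha$ and $L=2/\alpha$.

**The mixture.** Let $\hat u=(\gamma w_y+\sqrt{1-\gamma^2}z)/\sqrt m$. By (9), for fixed $\varepsilon>0$ we have $\big||\hat u|^2-1\big|\le\varepsilon$ outside an event of probability at most $e^{-cm}$. By (7), $\|\mathbb E\hat u\hat u^\top\|_{\rm op}=(1+o(1))/m$. Hence
$$1\le m\operatorname{tr}\Sigma^2\le m\|\Sigma\|_{\rm op}\le1+o(1),$$
which is the first part of Assumption 2.

Suppose $n$ classes satisfy $|w_a\cdot e|>t\sqrt m$ for a unit vector $e$. Summing their vectors with the appropriate signs and using (9) gives $n^2t^2\le n+o(1)\,n^2$. Thus $n\le2/t^2$ for large $m$. Also $\Pr(|z\cdot e|>t\sqrt m)\le2e^{-t^2m/2}\le1/K$ for large $m$. Together these prove the second part. Finally, (9) and a union bound give $s_y/\sqrt m\to\gamma$ and $\max_{a\ne y}|s_a|/\sqrt m\to0$ in probability.

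**Remark 2.** Take $x=(y,z)$ in (3). The vector $\bar p(x)$ takes at most $\binom Kk$ values, and the weights in (1) depend on $x$ only through this vector. So we may choose one optimal value of $\psi$ for each value of $\bar p$. Width $K$ suffices, by projecting onto the span of the $v_a$. The resulting problem is finite-dimensional and has an exact minimizer.

A ball of radius $\varepsilon$ contains $u$ with probability at most $e^{Cm}(C\varepsilon)^{(m-1)/2}$. This follows from the volume of a spherical cap and the Cauchy–Schwarz inequality for the Gaussian shift by $\gamma w_y$, with $\gamma<1$. If $\log\binom Kk=O(m)$, then for a small fixed $\varepsilon$, any $\binom Kk$ such balls have vanishing total probability. Since $|\psi-\mathcal Ou|\ge|\mathcal O^\top\psi-u|$, the conclusion of Theorem 2(ii) fails for this minimizer. $\square$
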